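# Instantaneous Privacy in Adversarial Bandits: Minimax Regret and the Cost of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is $\epsilon$-instantaneously private if each action, conditioned on the earlier actions, is $\epsilon$-differentially private in the rewards. Basu, Dimitrakakis and Tossou left open the design of an optimal such algorithm for adversarial rewards. We determine the minimax regret up to a factor $O(\log^5T)$, for every number of arms $K$, horizon $T\ge K$ and $\epsilon\le1$. Against an oblivious adversary it is
$$\min\Big\{T,\ \sqrt{KT}+(K/\epsilon)^{2/3}+T^{1/4}/\sqrt\epsilon\Big\}.$$
The best earlier upper bound that we know is $O(\sqrt{KT/\epsilon}+1/\epsilon)$. We also show that an adaptive adversary forces regret $\Omega(\min\{T,1/\epsilon,\sqrt T\epsilon^{-1/3}\})$, which separates the two kinds of adversary polynomially, even with two arms.

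## 1 Introduction

Differential privacy (DP) limits the influence of any one record on the output of an algorithm (Dwork et al., 2006).

**Definition 1 ($\epsilon$-DP).** A randomised map $M$ is $\epsilon$-DP if $\mathbb P(M(r)\in E)\le e^\epsilon\,\mathbb P(M(r')\in E)$ for every event $E$ and all sequences $r,r'$ that differ in one entry.

A bandit algorithm produces an output in every round, so this definition can be applied in several ways. Basu, Dimitrakakis and Tossou (2019) distinguish privacy of the whole action sequence from *instantaneous* privacy (IDP), which constrains the next action given the previous ones. They show that $\epsilon$-DP implies $2\epsilon$-IDP. They state a lower bound of order $\sqrt{KT}/\epsilon$ under IDP, and conclude from it that an optimal private algorithm for adversarial bandits remains to be found.

For rewards in $[0,1]$, that lower bound cannot hold with a constant independent of $\epsilon$. This already follows from later DP algorithms (Sajed and Sheffet, 2019; Asi et al., 2025). Those algorithms satisfy a stronger constraint, however, and they do not tell us what IDP itself costs.

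**Our Contribution.** We find that cost for adversarial bandits, up to logarithms, in all three parameters.

- We prove a lower bound of $T^{1/4}/\sqrt\epsilon$. It reflects the time an IDP learner needs to react to a change in the rewards.
- We construct an algorithm that matches it, together with the terms $\sqrt{KT}$ and $(K/\epsilon)^{2/3}$ needed to locate a good arm. This is the main technical result.
- We prove a polynomially larger lower bound against adaptive adversaries.

| Constraint and adversary | Earlier bounds | This paper |
|---|---|---|
| IDP, oblivious | $\Omega(\sqrt{KT})$, $O(\sqrt{KT/\epsilon}+1/\epsilon)$ | $\tilde\Theta\big(\sqrt{KT}+(K/\epsilon)^{2/3}+T^{1/4}/\sqrt\epsilon\big)$ |
| IDP, adaptive | $\Omega(\sqrt{KT})$ | $\Omega(\min\{1/\epsilon,\sqrt T\epsilon^{-1/3}\})$ |
| DP, for comparison | $\Omega(\sqrt{KT}+K/\epsilon)$ | |

*Table 1: Minimax regret for rewards in $[0,1]$. Every entry is capped at $T$.*

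Sections 2 and 3 fix the model. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the relation to earlier work. The appendices contain the full proofs.

## 2 Adversarial Multi-armed Bandits

Throughout, $T\ge K\ge2$ and $0<\epsilon\le1$. An *oblivious* adversary fixes a table $x\in[0,1]^{T\times K}$. In round $t$ the learner draws an arm $A_t\sim\pi_t(\cdot\mid A^{t-1},r^{t-1})$ and observes only $r_t=x_{t,A_t}$. Its regret is
$$\mathrm{Reg}(\pi,x)=\mathbb E\Big[\max_a\sum_{t=1}^Tx_{t,a}-\sum_{t=1}^Tr_t\Big].$$
An *adaptive* adversary chooses the row $x_t$ using the history before round $t$ and its own coins. Its regret is defined by the same formula, with the maximum inside the expectation.

Even without privacy, every policy satisfies (Auer et al., 2002)
$$\sup_x\mathrm{Reg}(\pi,x)\ge\sqrt{KT}/20.\tag{1}$$

We write $[y]_b$ for $y$ clipped to $[-b,b]$, and $e_a$ for the $a$-th unit vector. The letters $c,C$ denote positive absolute constants, and $L=10\ln T$.

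## 3 Instantaneous Privacy in Bandits: Definitions

**Definition 2 ($\epsilon$-IDP; Basu et al., 2019).** A policy is $\epsilon$-IDP if
$$\pi_t(a_t\mid a^{t-1},r)\le e^\epsilon\,\pi_t(a_t\mid a^{t-1},r')$$
for every $t$, every action sequence $a^t$, and all $r,r'\in[0,1]^{t-1}$ that differ in one entry.

Let $\mathrm{Reg}^*(K,T,\epsilon)$ be the infimum of $\sup_x\mathrm{Reg}(\pi,x)$ over these policies.

A *public-coin* policy draws a seed $\omega$ and runs a policy $\pi^\omega$, where every $\pi^\omega$ is $\epsilon$-IDP. Hiding the seed need not preserve Definition 2, because its conditional law given the actions depends on the rewards. Instead, we store a short seed in the first few actions.

**Lemma 3 (Public Coins).** If a public-coin $\epsilon$-IDP policy has regret at most $R$ on every table, then $\mathrm{Reg}^*(K,T,\epsilon)\le R+C\ln T$.

A quantity is *public* if it is a function of the coins and the past actions. The *sensitivity* of a quantity is the largest change caused by altering one reward, with all coins and actions held fixed. Conditioning on "the past" includes the rewards, the actions and the coins used so far.

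## 4 Mechanisms for Achieving Instantaneous Privacy

**Signalling through Actions.** A learner that randomises can send a weak signal without changing the law of its action.

**Lemma 4 (One Round).** Let $Q$ be a public distribution on the arms, and let $0<\gamma\le1-\max_aQ_a$ be public. Let $\theta\in[-\frac12,\frac12]$ be determined by the past and have sensitivity at most $\epsilon/2$. The round can be played under $\epsilon$-IDP so that, given the past, the action has law $Q$ and a public symbol $Y\in\{-1,0,1\}$ satisfies $\mathbb P(Y=\pm1)=\gamma(1\pm\theta)/2$.

Repeating the signal publishes a private statistic. The rounds used need not be consecutive.

**Lemma 5 (Publishing).** Suppose that $n$ rounds of Lemma 4 are available with a common $\gamma$, and that $v$ is determined before the first of them. Conditionally on the past at that time, the following hold.

(a) If $v\in[-1,1]$ has sensitivity at most $\delta$ and $n\gamma\ge4+4\delta^2/\epsilon^2$, the rounds yield a public $\hat v\in[-6,6]$ with $\mathbb E\hat v=v$.

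(b) If $v\in[-1,1]^K$ has $\ell_1$-sensitivity at most $\delta$ and $n\gamma\ge3072L(K+\delta^2/\epsilon^2)$, they yield a public $\hat v$ with $\mathbb P(\|\hat v-v\|_\infty>\frac12)\le2Ke^{-L}$.

**Design of the Algorithm.** Publishing estimates of all $K$ arms is slow, so we do it once per epoch. Three difficulties remain.

First, a distribution frozen for an epoch incurs a loss quadratic in the differences between the arms' totals. We recover this loss by drawing one random pair of arms and following the trend between them within the epoch. This requires publishing only one number quickly.

Second, the published estimates are rough. One unbiased number, attached to the same pair, removes their error in expectation.

Third, an old reward with a large importance weight becomes too influential if its arm recovers. We therefore give each arm its own scale, which doubles when the arm falls far behind and never decreases.

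**The Algorithm.** Let $\zeta\le1/400$ be a small absolute constant, and let $C_0$ be a large one chosen after $\zeta$. Put
$$S=C_0\Big(\sqrt{KT}+L^4\big(K+(K/\epsilon)^{2/3}+T^{1/4}/\sqrt\epsilon\big)\Big),$$
$$\alpha=\frac1{4L^3},\qquad N=\frac{\zeta\alpha S}{32},\qquad \ell=4+\frac{64}{(\epsilon N)^2}.$$
For scales $s\in\{S,2S,4S,\dots\}^K$, define
$$\|D\|_s=\max_a\frac{|D_a|}{s_a},\qquad n_a=\#\{b:s_b\le s_a\},\qquad f_a=\frac{\alpha}{n_as_a}.$$
The potential and its associated distribution are
$$\Psi_s(D)=e^{\phi_s(D)}\sum_a\frac{s_a}Se^{-D_a/s_a},\qquad \phi_s(D)=\sum_af_a(3Ls_a-D_a),\qquad p_s(D)_a=\frac{\partial_a\Psi_s(D)}{\sum_b\partial_b\Psi_s(D)}.$$

The learner keeps a private vector $D_j$, which estimates its lead over each arm plus an offset, and a public approximation $\tilde D_j$. Initially $D_{1,a}=\tilde D_{1,a}=S\ln K$ and $s_{0,a}=S$. Epoch $j$ has five stages.

1. **Refresh.** Publish $v_a=[(D_{j,a}-\tilde D_{j-1,a})/(2\zeta s_{j-1,a})]_1$ by Lemma 5(b). Set $\tilde D_{j,a}=\tilde D_{j-1,a}+2\zeta s_{j-1,a}\hat v_a$.

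2. **Plan.** Set $s_{j,a}=2s_{j-1,a}$ if $\tilde D_{j,a}\ge2Ls_{j-1,a}$, and $s_{j,a}=s_{j-1,a}$ otherwise. With $s=s_j$, put
$$q=p_s(\tilde D_j),\quad w_a=\min\{q_a,1-q_a\},\quad\rho=\sum_aw_a,\quad m=4\Big\lfloor\frac\zeta{16}\min_a\frac{s_a}{1-q_a}\Big\rfloor.$$
Draw public arms $I,J$ independently from $w/\rho$.

3. **Correct.** Clip $D_j$ coordinatewise to the box $\|D-\tilde D_j\|_s\le\zeta$, and let $p$ be the value of $p_s$ at the clipped point. Put $y_a=(p_a-q_a)/w_a$. Publish $z=48(y_I-y_J)$ by Lemma 5(a), obtaining $\hat z$.

4. **Play.** Play $m$ rounds in blocks of length $\lambda=2\lceil4\ell/\rho\rceil$, the last block possibly shorter. In block $k$, use Lemma 4 with $\gamma=\rho/4$ and
$$Q_t=q-\frac w2+\frac\rho4\big((1+u_k)e_I+(1-u_k)e_J\big),\qquad u_k=\frac{\hat z+\hat h_k}{24}.$$
Let $\hat x_{t,a}=r_t\mathbf 1\{A_t=a\}/Q_{t,a}$ and
$$h_k=\frac1{2m}\sum_{t\text{ in blocks }1,\dots,k-2}(\hat x_{t,I}-\hat x_{t,J}).$$
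Set $\hat h_1=\hat h_2=0$. For $k\ge3$, obtain $\hat h_k$ by publishing $[h_k]_1$ with Lemma 5(a) in the odd rounds of block $k-1$.

5. **Update.** Let $\Delta_a=\sum_t(r_t-\hat x_{t,a})$, summed over these $m$ rounds. Set $D_{j+1,a}=D_{j,a}+[\Delta_a]_{\zeta s_a}$.

We run two copies of this procedure, whose Play stages alternate. While one copy plays its $m$ rounds, the other uses the symbols of the first $m/4$ even rounds for Refresh, and those of the last $m/4$ even rounds for Correct. In its first epoch, each copy skips these two stages and takes $\hat z=0$. Rounds with nothing to send use $\theta=0$.

**Theorem 6 (Upper Bound).** The algorithm is a public-coin $\epsilon$-IDP policy with regret $O(S\ln K)$. Consequently,
$$\mathrm{Reg}^*(K,T,\epsilon)\le C\ln K\Big(\sqrt{KT}+(\ln T)^4\big(K+(K/\epsilon)^{2/3}+T^{1/4}/\sqrt\epsilon\big)\Big).$$

*Proof Sketch.* The correction $\hat z$ cancels the first-order change of the potential. The gain from $\hat h_k$ pays for the second-order change, apart from $O(K)$ for sampling noise and $O(\ell)$ for reacting late. An epoch therefore multiplies the expected potential by $1+O((K+\ell)/S)$.

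There are $O(T/S)$ epochs, so we need $S^2\gtrsim T(K+\ell)$. This gives the terms $\sqrt{KT}$ and $T^{1/4}/\sqrt\epsilon$. Refresh needs $S^3\gtrsim K^2/\epsilon^2$ up to logarithms, which gives the remaining term.

## 5 Regret Lower Bounds for Instantaneously Private Bandits

**KL-divergence over a Window.** The lower bounds rest on a limit to how quickly the actions can respond to new rewards.

**Lemma 7 (Reaction Time).** Fix an $\epsilon$-IDP policy and a history. Consider two rules for the next $m$ rewards, each giving the current reward as a deterministic function of the actions so far. Suppose that, along every action sequence, the rules differ in at most $h$ rewards. Then the two laws of the next $m$ actions have total variation distance at most $\epsilon h\sqrt m/2$.

### 5.1 Minimax Regret

**Theorem 8 (Oblivious Lower Bound).** We have $\mathrm{Reg}^*(K,T,\epsilon)\ge c\,\mathcal R$, where
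$$\mathcal R=\min\Big\{T,\ \sqrt{KT}+(K/\epsilon)^{2/3}+T^{1/4}/\sqrt\epsilon\Big\}.$$

*Proof Sketch.* For the last term, redraw the better of two arms every $m$ rounds. The best arm in hindsight gains about $\sqrt{Tm}$ over $T/2$. By Lemma 7, the learner gains $O(T\epsilon m^{3/2})$. Take $m$ of order $1/(\epsilon\sqrt T)$.

Since $K\le\sqrt{KT}$ and regret never exceeds $T$, Theorems 6 and 8 give the following.

**Corollary 9 (Minimax Regret).** For all $T\ge K\ge2$ and $0<\epsilon\le1$,
$$c\,\mathcal R\le\mathrm{Reg}^*(K,T,\epsilon)\le C(\ln T)^5\,\mathcal R.$$

### 5.2 Regret against Adaptive Adversaries

**Theorem 10 (Adaptive Lower Bound).** For every $\epsilon$-IDP policy, some adaptive adversary forces regret at least $c\min\{T,\ 1/\epsilon,\ \sqrt T\epsilon^{-1/3}\}$.

*Proof Sketch.* The adversary compares the learner's preference for arm 1 with a linear function of that arm's lead, and exploits any discrepancy immediately. It also adds a drift whose sign is redrawn every $\Theta(\epsilon^{-2/3})$ rounds. The learner cannot keep the discrepancy small under both signs.

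### 5.3 Discussion

Up to logarithms, IDP is free against oblivious adversaries exactly when
$$\epsilon\gtrsim\max\big\{1/(K\sqrt T),\ K^{1/4}T^{-3/4}\big\}.$$
Regret becomes linear at $\epsilon\approx KT^{-3/2}$.

For two arms and $\epsilon=T^{-\beta}$ with $\frac12<\beta<\frac32$, the oblivious regret has exponent $\frac14+\frac\beta2$. The adaptive exponent is at least $\min\{\beta,\frac12+\frac\beta3\}$, which is strictly larger throughout this range. At $\epsilon=1/T$, the oblivious regret is $\tilde\Theta(T^{3/4})$, the adaptive regret is $\Omega(T^{5/6})$, and every $\epsilon$-DP policy has linear regret.

## 6 Existing Bounds for Non-private and Private Bandits

**Private Bandits.** Under DP, Tossou and Dimitrakakis (2017) obtained adversarial regret $\tilde O(\sqrt{KT}/\epsilon)$. Asi et al. (2025) improved this to $O(\sqrt{KT/\epsilon}+1/\epsilon)$. Chen et al. (2026) match that bound up to logarithms while also adapting to stochastic rewards. These bounds transfer to IDP. For two arms and $\epsilon=T^{-1/2}$ they give $T^{3/4}$, whereas Theorem 6 gives $\tilde O(\sqrt T)$.

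DP forces regret $\Omega(\min\{T,\sqrt{KT}+K/\epsilon\})$; see Azize and Basu (2022), and Luu (2026, Theorem 4) for bounded rewards. Hence no $\epsilon$-DP algorithm attains Corollary 9 in all regimes.

Asi et al. (2023) separate oblivious and adaptive adversaries for DP prediction from experts. Their lower bounds use privacy of the whole transcript. The per-round notion of Tossou and Dimitrakakis (2017) is stated without conditioning on past actions. The stability notion of Abernethy et al. (2019) compares consecutive rounds.

**Techniques.** Several of our tools are adapted from earlier work.

- Lemma 3 uses the seed reduction of Newman (1991).
- Hiding a message in a choice among samples is familiar from steganography (Hopper et al., 2002). Releasing a vector through random signs is standard in local privacy (Bassily and Smith, 2015).
- The potential combines the method of Cesa-Bianchi and Lugosi (2003), separate learning rates (Gaillard et al., 2014), and exploration by rank (Abbasi-Yadkori et al., 2018).
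- Interleaved copies and rewards that are constant on blocks come from learning with delays (Weinberger and Ordentlich, 2002).
- The one-step KL bound in Lemma 7 appears in Bun and Steinke (2016).

## 7 Discussion and Future Work

Corollary 9 settles the polynomial dependence of the oblivious minimax regret on $K$, $T$ and $\epsilon$. It also gives a reason for caution about IDP: a nearly optimal policy deliberately publishes reward statistics through its actions.

Our bounds leave a gap of $O(\log^5T)$. The algorithm needs to know $T$, and the seed list in Lemma 3 is not explicit. We do not know whether Theorem 10 is tight, or how the adaptive regret depends on $K$.

## Appendix A. Proofs of Section 3 (Definitions)

**Proof of Lemma 3.** Round all rewards down to multiples of $1/T$. This preserves IDP, costs at most 1 in regret, and leaves $(T+1)^{KT}$ tables.

Draw $2^b$ independent seeds. On a fixed table, Hoeffding's inequality shows that their average regret exceeds $R+1$ with probability at most $\exp(-2^b/(2T^2))$. By a union bound, for some $b=O(\ln T)$ there is one list of seeds whose average regret is at most $R+1$ on every rounded table.

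We may assume $b<T$. Play uniformly from arms 1 and 2 for $b$ rounds, and read these actions as an index into the list. Then run the indexed policy on the remaining table, padded with zero rows. The seed is now a function of the past actions, so Definition 2 holds. The regret is at most $R+b+2$. ∎

## Appendix B. Proofs of Section 4 (Mechanisms)

We use Freedman's (1975) inequality in the following form. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $\sigma^2$, then its final value $M$ satisfies
$$\mathbb P(|M|>y)\le2\exp\Big(-\frac{y^2}{2\sigma^2+2by/3}\Big).$$

### B.1 Proofs for Signalling

**Proof of Lemma 4.** Draw public arms $U,U'$ independently from $Q$. Play $U$ with probability $(1+\theta)/2$, and $U'$ otherwise. The action has law $Q$. With the coins fixed, changing one reward multiplies each action probability by at most $1+2|\theta-\theta'|\le e^\epsilon$.

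We have $\mathbb P(U\ne U')=1-\sum_aQ_a^2\ge\gamma$. Let $Y$ be $\mathbf 1\{A=U\}-\mathbf 1\{A=U'\}$ multiplied by an independent public Bernoulli variable of mean $\gamma/\mathbb P(U\ne U')$. This symbol has the required law. ∎

**Proof of Lemma 5.** Put $\nu=n\gamma$.

(a) Let $g(y)=[y/(3\sqrt\nu)]_1$. Let $F(\theta)=\mathbb Eg(\sum_tY_t)$ when all $n$ rounds use the same $\theta$. The function $F$ is odd, and
$$F'(\theta)=\frac\nu2\,\mathbb E[g(W+1)-g(W-1)],$$
where $W$ is a sum of $n-1$ symbols.

For $|\theta|\le\nu^{-1/2}\le\frac12$, we have $\mathbb EW^2\le2\nu$, so $|W|\le2\sqrt\nu$ with probability at least $\frac12$. On that event the difference above equals $2/(3\sqrt\nu)$, and it is always nonnegative. Thus $F'\ge\sqrt\nu/6$ on this interval, and $F(\nu^{-1/2})\ge\frac16$.

Use $\theta=F^{-1}(v/6)$, which has sensitivity at most $\delta/\sqrt\nu\le\epsilon/2$. Output $\hat v=6g(\sum_tY_t)$.

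(b) Put $\kappa=\min\{1/(8\sqrt K),\epsilon/(2\delta)\}$. In each round, draw public uniform signs $\xi_t\in\{\pm1\}^K$ and use $\theta_t=[\kappa\langle\xi_t,v\rangle]_{1/2}$. Its sensitivity is at most $\epsilon/2$. Output $\hat v_a=(\kappa\nu)^{-1}\sum_t\xi_{t,a}Y_t$.

With $W=\kappa\sum_{b\ne a}\xi_{t,b}v_b$, we have
$$\mathbb E\hat v_a=\frac1{2\kappa}\,\mathbb E\big([W+\kappa v_a]_{1/2}-[W-\kappa v_a]_{1/2}\big).$$
Chebyshev's inequality gives $\mathbb P(|W|>\frac14)\le\frac14$, so $\mathbb E\hat v_a$ lies between $\frac34v_a$ and $v_a$. Freedman's inequality with $b=2$ and $\sigma^2=\nu$ gives
$$\mathbb P\big(|\hat v_a-\mathbb E\hat v_a|>\tfrac14\big)\le2e^{-\kappa^2\nu/48}\le2e^{-L}.$$
Take a union bound over $a$. ∎

### B.2 Proof of Theorem 6

The definitions give $N\ge(\zeta C_0/128)L\big(K+(K/\epsilon)^{2/3}+T^{1/4}/\sqrt\epsilon\big)$. For any fixed $\zeta$, a large enough $C_0$ therefore ensures
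$$N\ge5\cdot10^4L\Big(K+\frac{K^2}{(\epsilon N)^2}\Big),\qquad36T(\ell+K)\le\zeta S^2.\tag{2}$$
The constants $C$ below depend on neither $\zeta$ nor $C_0$. For the analysis, extend the table by zero rows and let the algorithm continue past round $T$.

**Step 1: The potential.** We can write
$$\Psi_s(D)=\sum_bc_be^{-\langle v^b,D\rangle},\qquad c_b>0,\qquad v^b=e_b/s_b+f.$$
Sorting the scales shows that $\sum_a1/n_a\le1+\ln K\le L$. Hence $\sum_av^b_as_a\le2$.

Put $\Gamma=-\sum_a\partial_a\Psi_s(D)$. Since $s_a\ge S$ and $-\partial_a\Psi_s\ge f_a\Psi_s$,
$$0<\Gamma\le\frac{2\Psi_s(D)}S,\qquad p_s(D)_a\ge\frac{Sf_a}2\ge\frac{\alpha S}{2Ks_a}.\tag{3}$$
Moving $D$ by $\Delta$ changes each exponential by a factor of at most $e^{2\|\Delta\|_s}$. Therefore
$$e^{-4\|\Delta\|_s}\le\frac{p_s(D+\Delta)_a}{p_s(D)_a}\le e^{4\|\Delta\|_s}.\tag{4}$$
By Cauchy–Schwarz, $\langle v^b,\Delta\rangle^2\le2\sum_av^b_a\Delta_a^2/s_a$. Also $e^{-y}\le1-y+y^2$ for $|y|\le1$. So, for $\|\Delta\|_s\le\frac12$ and $p=p_s(D)$,
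$$\Psi_s(D+\Delta)\le\Psi_s(D)+\Gamma\Big(-\langle p,\Delta\rangle+2\sum_a\frac{p_a\Delta_a^2}{s_a}\Big).\tag{5}$$

**Step 2: Bounds valid on every history.** Let $o$ maximise $q_a$. Then $\rho=\min\{1,2(1-q_o)\}$, so $1-q_o\le\rho\le2(1-q_a)$ for all $a$. Since $|u_k|\le\frac12$, each $Q_t$ is a distribution, and
$$Q_{t,a}\ge\frac{q_a}2,\qquad\frac\rho4\le1-Q_{t,a}\le2(1-q_a),\qquad Q_{t,I},Q_{t,J}\ge\frac\rho8.\tag{6}$$
In particular, $\gamma=\rho/4$ is allowed in Lemma 4.

We claim that $\rho s_a/(1-q_a)\ge\alpha S/4$ for every $a$. For $a=o$, the left side is at least $S$. For $a\ne o$, at least $n_a/2$ arms $b\ne o$ satisfy $s_b\le s_a$, and each has $q_b\ge Sf_b/2\ge Sf_a/2$. Hence $\rho\ge1-q_o\ge\alpha S/(4s_a)$, which proves the claim.

Since $\zeta S\ge16$, the floor in the definition of $m$ loses at most a factor of two. We obtain
$$m\ge\frac{\zeta S}8,\qquad\rho m\ge N,\qquad m(1-q_a)\le\frac{\zeta s_a}4,\qquad\rho m\le\frac{\zeta s_a}2.\tag{7}$$

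**Step 3: Privacy.** The schedule, the scales and every $Q_t$ are public. Fix all coins and actions, and change one reward, received from arm $b$ in epoch $i$ of one copy.

Only that epoch's increment $\Delta$ changes. Coordinate $a\ne b$ changes by at most 1. By (3) and (6), coordinate $b$ changes by at most $4Ks_{i,b}/(\alpha S)$. Clipping does not enlarge these changes, and scales never decrease. So, for every $j>i$,
$$\sum_a\frac{|D_{j,a}-D'_{j,a}|}{s_{j-1,a}}\le\frac{5K}{\alpha S}.$$
The vector in Refresh thus has $\ell_1$-sensitivity at most $K/N$.

For Correct, observe that a vector whose entries sum to zero and are bounded in absolute value by $\eta q_a$ also has entries bounded by $\eta w_a$. By (4), it follows that $|z|\le96(e^{4\zeta}-1)\le1$.

Changing one reward moves the clipped point by some $\delta\le\min\{5K/(\alpha S),2\zeta\}$ in $\|\cdot\|_s$. This moves $p_a$ by at most $(e^{4\delta}-1)e^{4\zeta}q_a\le5\delta q_a$. By the same observation, $z$ moves by at most $480\delta\le K/N$.

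By (7), applied to the other copy, Refresh and Correct each have $n\gamma\ge N/16$. By (2), this meets the conditions of Lemma 5.

Finally, (6) and (7) show that $h_k$ has sensitivity at most $4/N$. The odd rounds of a full block give $n\gamma=\lambda\rho/8\ge\ell$, as Lemma 5(a) requires. Every round therefore satisfies $\epsilon$-IDP.

**Step 4: One epoch.** The regret bound is trivial if $S>T$, so assume $S\le T$. Fix one copy. Let $\mathcal G_j$ be the whole past at the end of its $j$-th Refresh, before $I,J$ are drawn. For $j=1$, take the past just before its first Plan, performed immediately before it first plays.

The length of the other copy's current epoch is already fixed at this point. Thus $\mathcal G_j$ determines which rounds form epoch $j$, and hence the totals $X_a=\sum_tx_{t,a}$ over that epoch. This is where we use that the adversary is oblivious.

In this step, condition on $\mathcal G_j$, write $s=s_j$, and assume
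$$\|D_j-\tilde D_j\|_s\le\zeta,\qquad\max_as_a\le T.\tag{8}$$
Then $p=p_s(D_j)$ and $p\le2q$. Define
$$B=X_I-X_J,\qquad V=\frac\rho m\,\mathbb EB^2=\frac1{\rho m}\sum_{a,b}w_aw_b(X_a-X_b)^2.$$
Let $B_k$ be the sum of $x_{t,I}-x_{t,J}$ over block $k$, and put $H=\sum_k\hat h_kB_k$. Then
$$\Lambda:=\sum_t\langle Q_t,x_t\rangle=\langle q,X\rangle+\frac\rho4(X_I+X_J-2\mathbb EX_I)+\frac\rho{96}(\hat zB+H).\tag{9}$$
Moreover, $\Delta_a=\Lambda-X_a+M_a$, where $M_a$ is a sum of martingale differences. By (6), these are bounded by $2/q_a$. By (6) and (7), their total conditional variance is at most
$$\sum_t\frac{1-Q_{t,a}}{Q_{t,a}}\le\frac{\zeta s_a}{q_a}.\tag{10}$$

*The gain from the pair.* In this paragraph, also condition on $I,J$. Put $\bar h_k=\frac1{2m}\sum_{i\le k-2}B_i\in[-\frac12,\frac12]$ and
$$H_0=\sum_k\bar h_kB_k=\frac1{4m}\Big(B^2-\sum_kB_k^2-2\sum_kB_kB_{k+1}\Big).$$
Since $|B_k|\le\lambda$ and $\sum_k|B_k|\le m$, we have $|H_0-B^2/(4m)|\le\lambda$ and $|H_0|\le m/2$.

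By (6), $h_k$ has mean $\bar h_k$ and variance at most $4/(\rho m)$. Also
$$|h_k-[h_k]_1|\le\big(|h_k-\bar h_k|-\tfrac12\big)_+\le\tfrac12(h_k-\bar h_k)^2.$$
Lemma 5(a) now gives $|\mathbb E\hat h_k-\bar h_k|\le2/(\rho m)$. Therefore
$$\mathbb E[H\mid I,J]\ge\frac{B^2}{4m}-\lambda-\frac2\rho.\tag{11}$$
For the second moment, write
$$H=H_0+\sum_k([h_k]_1-\bar h_k)B_k+\sum_k(\hat h_k-[h_k]_1)B_k.$$
The two bounds on $H_0$ give $H_0^2\le B^2+m\lambda$. The first sum has second moment at most $4m/\rho$, by the triangle inequality in $L^2$. The last sum consists of martingale differences, so its second moment is at most $36m\lambda$. Since $1\le\rho\lambda\le9\ell$,
$$\mathbb E[H^2\mid I,J]\le C(B^2+m\ell/\rho).\tag{12}$$

*The linear term.* Since $\mathbb Ey_I=0$,
$$\frac\rho{96}\mathbb E[\hat zB]=\frac\rho2\mathbb E[(y_I-y_J)(X_I-X_J)]=\sum_aw_ay_aX_a=\langle p-q,X\rangle.$$
Combining this with (9) and (11) gives
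$$\mathbb E\langle p,\Delta\rangle=\mathbb E\Lambda-\langle p,X\rangle=\frac\rho{96}\mathbb EH\ge\frac V{384}-\ell.\tag{13}$$

*The quadratic term.* Split $\Delta_a$ into the three parts $\Lambda-\langle q,X\rangle$, $\langle q,X\rangle-X_a$ and $M_a$. We bound the second moment of each part, summed over $a$ with weights $q_a/s_a$.

By (9) and (12), $\mathbb E(\Lambda-\langle q,X\rangle)^2\le C\rho m(V+\ell)$. By (7), the first part contributes at most $C\zeta(V+\ell)$.

For the second part, Cauchy–Schwarz gives
$$(\langle q,X\rangle-X_a)^2\le(1-q_a)\sum_bq_b(X_a-X_b)^2.$$
For $a\ne b$ we have $q_aq_b\le2w_aw_b/\rho$. This is immediate if $q_a,q_b\le\frac12$, and if $q_a>\frac12$ it follows from $w_a=\rho/2$ and $w_b=q_b$. By (7), the second part contributes at most $\zeta V/2$.

By (10), the third part contributes at most $\zeta K$. Hence, for an absolute constant $C_1$,
$$\mathbb E\sum_a\frac{q_a\Delta_a^2}{s_a}\le C_1\zeta(V+\ell+K).\tag{14}$$

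*Clipping.* By (6) and (7), $|\Lambda-X_a|\le\zeta s_a/2$. By (2) and (3), $\zeta q_as_a\ge16N/K\ge16L$. Freedman's inequality gives
$$\mathbb P(|M_a|>\zeta s_a/2)\le2e^{-3\zeta q_as_a/32}\le2e^{-L}.$$
Also $\mathbb EM_a^2\le s_a^2\le T^2$. By Cauchy–Schwarz,
$$\mathbb E\big|\Delta_a-[\Delta_a]_{\zeta s_a}\big|\le\mathbb E\big[|M_a|\mathbf 1\{|M_a|>\zeta s_a/2\}\big]\le2T^{-4}.\tag{15}$$

Now fix $\zeta=\min\{1/400,1/(1536C_1)\}$ and apply (5) to the clipped increment. By (13)–(15) and $p\le2q$, the expression multiplying $\Gamma$ has mean at most
$$-\frac V{384}+\ell+2T^{-4}+4C_1\zeta(V+\ell+K)\le2(\ell+K).$$
With $\chi=1+4(\ell+K)/S$, inequality (3) yields
$$\mathbb E[\Psi_{s_j}(D_{j+1})\mid\mathcal G_j]\le\chi\,\Psi_{s_j}(D_j).\tag{16}$$

**Step 5: Changing the scales.** By (7), all rounds of this copy up to time $T$ lie in its first $j_*=\lceil8T/(\zeta S)\rceil$ epochs. We have $j_*\le9T/(\zeta S)\le T$, and (2) gives $\chi^{j_*}\le e$.

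Let $\tau$ be the first $j\le j_*$ at which
$$\|D_j-\tilde D_j\|_{s_{j-1}}>\zeta\qquad\text{or}\qquad D_{j,a}<-Ls_{j-1,a}\text{ for some }a.$$
Put $\tau=j_*+1$ if there is no such $j$. The event $\{\tau>j\}$ belongs to $\mathcal G_j$.

By induction, $D_{j,a}\le3Ls_{j-1,a}$ for all $j\le\tau$. Indeed, for $j<\tau$ we have $D_{j,a}\le(2L+\zeta)s_{j,a}$ whether or not the scale doubles, and Update adds at most $\zeta s_{j,a}$.

If the scale of $a$ doubles at $j<\tau$, then $D_{j,a}\ge(L-1)s_{j,a}$. Each clipped increment is at most the reward collected in its epoch, so $D_{j,a}\le S\ln K+T\le(L-1)T$. Thus all scales before $\tau$ are at most $T$, and they take at most $L$ distinct values. In particular, (8) holds for $j<\tau$.

Fix $j<\tau$. For both $s=s_{j-1}$ and $s=s_j$, every $3L-D_{j,a}/s_a$ lies in $[0,4L]$, so $0\le\phi_s(D_j)\le1$. Write $n_{j,a}$ for $n_a$ computed from $s_j$. If the scale of $a$ does not double, then $n_{j,a}\le n_{j-1,a}$. The change of scales therefore raises $\phi$ by at most
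$$\eta_j=4L\alpha\sum_a\Big(\frac1{n_{j,a}}-\frac{\mathbf 1\{s_{j,a}=s_{j-1,a}\}}{n_{j-1,a}}\Big)\ge0.$$
The arms whose scales double contribute at most $KTe^{2-L}\le1/T$ to $\Psi_{s_j}(D_j)$. Hence
$$\Psi_{s_j}(D_j)\le e^{\eta_j}\Psi_{s_{j-1}}(D_j)+1/T.\tag{17}$$

We claim that $\sum_{j<\tau}\eta_j\le1$. Fix a scale value $\sigma$. The terms belonging to an arm while it has scale $\sigma$ telescope to at most $1/n_{j,a}$, where $j<\tau$ is its last epoch at that scale. Order these arms by this last epoch, latest first. At the last epoch of the $i$-th arm, the first $i$ arms all have scale at most $\sigma$, so $n_{j,a}\ge i$. Each scale value thus contributes at most $4L\alpha\sum_{i\le K}1/i\le4L^2\alpha$. Summing over at most $L$ values proves the claim.

**Step 6: The regret.** Put
$$P_j=\Psi_{s_{j-1}}(D_j),\qquad W_j=P_{j\wedge\tau}\exp\Big(-\sum_{i<j\wedge\tau}\eta_i\Big).$$
We have $W_1\le e$. By (16) and (17), $\mathbb EW_{j+1}\le\chi(\mathbb EW_j+1/T)$. It follows that
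$$\mathbb EP_\tau\le e\,\mathbb EW_{j_*+1}\le e^2(e+1)<28.$$
With $s=s_{\tau-1}$ we have $\phi_s(D_\tau)\ge0$. So, for every $a$,
$$P_\tau\ge\frac{s_a}Se^{-D_{\tau,a}/s_a}\ge-\frac{D_{\tau,a}}S.\tag{18}$$

Given $\mathcal G_j$, the mean of $-\Delta_a$ is the expected regret against arm $a$ in epoch $j$. By (15) and (18), the epochs before $\tau$ contribute at most $S\ln K+28S+2T^{-3}$ to that regret.

It remains to bound $\mathbb P(\tau\le j_*)$. If $\tau\ge j\ge2$, then $\|D_j-\tilde D_{j-1}\|_{s_{j-1}}\le2\zeta$, so the clipping in Refresh is inactive. By Lemma 5(b), the first stopping condition then has probability at most $2Ke^{-L}$ in epoch $j$. By (18), the second stopping condition forces $P_\tau\ge e^L$. A union bound and Markov's inequality give
$$\mathbb P(\tau\le j_*)\le(2KT+28)e^{-L}\le1/T.$$
The remaining epochs therefore contribute at most 1.

Adding the two copies, the regret against each arm is at most $2S(\ln K+30)$. Lemma 3 completes the proof. ∎

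## Appendix C. Proofs of Section 5 (Regret Lower Bounds)

**Proof of Lemma 7.** Fix a common action prefix, and let $P,P'$ be the two laws of the next action. Applying Definition 2 at most $h$ times gives $|Z|\le\epsilon h$ for $Z=\ln(P/P')$. By Hoeffding's lemma,
$$1=\mathbb E_Pe^{-Z}\le\exp\big(-\mathrm{KL}(P\|P')+\epsilon^2h^2/2\big).$$
The chain rule bounds the divergence of the $m$ actions by $m\epsilon^2h^2/2$. Pinsker's inequality gives the claim. The same argument gives $\mathrm{TV}(P,P')\le\epsilon h/2$ for a single action. ∎

### C.1 Proof of Theorem 8

By (1), it suffices to prove the other two terms separately, each capped at $T$.

**Step 1: The term $T^{1/4}/\sqrt\epsilon$.** If $\epsilon>T^{-1/2}$, it follows from (1). Otherwise, put
$$m=\min\{T,\lfloor1/(\epsilon\sqrt T)\rfloor\},\qquad n=\lfloor T/m\rfloor.$$
Form $n$ blocks of length $m$ with independent uniform signs $\sigma_1,\dots,\sigma_n$. In block $i$, arm 1 pays $(1+\sigma_i)/2$ and all other arms pay $(1-\sigma_i)/2$. In leftover rounds, every arm pays $\frac12$.

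Khinchin's inequality gives $\mathbb E|\sum_i\sigma_i|\ge\sqrt{n/2}$ (Szarek, 1976). So the best arm has expected total at least $T/2+(m/2)\sqrt{n/2}$.

Condition on the history before a block, and let $\mathbb P_\pm$ correspond to its two signs. The learner's expected reward in a round of that block is
$$\tfrac12+\tfrac12\big(\mathbb P_+(A_t=1)-\mathbb P_-(A_t=1)\big)\le\tfrac12+\tfrac14\epsilon m^{3/2},$$
by Lemma 7 with $h=m$. Since $\sqrt n\,\epsilon m^{3/2}\le\epsilon m\sqrt T\le1$, the regret averaged over the signs is at least
$$\frac{m\sqrt n}2\Big(\frac1{\sqrt2}-\frac12\Big)\ge\frac{m\sqrt n}{10}\ge\frac1{20}\min\{T,T^{1/4}/\sqrt\epsilon\}.$$
Some fixed table has regret at least this large.

**Step 2: The term $(K/\epsilon)^{2/3}$.** For $K<8$, it follows from Step 1, because $\min\{T,\epsilon^{-2/3}\}\le T^{1/4}/\sqrt\epsilon$. For $K\ge8$, put
$$m=\min\{T,\lfloor(K/\epsilon)^{2/3}/4\rfloor\},\qquad h=\lfloor4m/K\rfloor\le m/2.$$
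On the zero table, some arm $a$ has at most $m/K$ expected pulls in the first $m$ rounds. The event $E$ that it has at most $h$ such pulls has probability at least $\frac34$.

Now let arm $a$ pay 1 on its first $h$ pulls, with all other rewards zero. By Lemma 7, the probability of $E$ falls by at most $2\epsilon m^{3/2}/K\le\frac14$.

On $E$, this rule gives the same rewards as the table in which arm $a$ pays 1 throughout the first $m$ rounds and all other entries are zero. Hence $E$ has probability at least $\frac12$ under that table. The regret there is at least $m/4\ge\frac1{32}\min\{T,(K/\epsilon)^{2/3}\}$. ∎

### C.2 Proof of Theorem 10

If $\epsilon<T^{-3/2}$, replace it by $T^{-3/2}$. This weakens the constraint and leaves the claimed bound unchanged. If then $\epsilon>6^{-3/2}$, the claim follows from (1). Otherwise, put
$$m=\lfloor\epsilon^{-2/3}/6\rfloor,\qquad R=\tfrac13\min\{1/\epsilon,\sqrt T\epsilon^{-1/3}\},\qquad n=\lfloor T/m\rfloor.$$
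These satisfy $1\le m\le\min\{T,R/2\}$, $\epsilon\le1/(3R)$ and $Tm\ge3R^2/4$.

**Step 1: The adversary.** In round $t$, arm 1 pays $(1+d_t)/2$ and all other arms pay $(1-d_t)/2$. Define
$$Z_t=\sum_{i<t}d_i,\qquad u_t=2\pi_t(1\mid A^{t-1},r^{t-1})-1,\qquad g_t=Z_t/R-u_t.$$
The adversary can compute these before round $t$.

Form $n$ blocks of length $m$, and call a block *active* if $|Z_t|<R$ at its start. In an active block, draw a fresh uniform sign $\sigma$ and use
$$d_t=\tfrac13\sigma+\tfrac23\operatorname{sgn}(g_t),\qquad\operatorname{sgn}(0)=1.$$
In all other rounds, use $d_t=0$. Active rounds satisfy $g_td_t\ge|g_t|/3$ and $d_t^2\ge1/9$.

Put $Z=Z_{T+1}$. Since $2\sum_tZ_td_t=Z^2-\sum_td_t^2$,
$$2\,\mathrm{Reg}=\mathbb E\Big[|Z|-\sum_tu_td_t\Big]=\mathbb E\Big[|Z|-\frac{Z^2}{2R}\Big]+\mathbb E\sum_t\Big(g_td_t+\frac{d_t^2}{2R}\Big).\tag{19}$$
We always have $|Z|\le3R/2$, so $|Z|-Z^2/(2R)\ge0$. If some block is inactive, then $|Z|\ge R$ and this quantity is at least $3R/8$.

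**Step 2: One active block.** Fix the preceding history and an action sequence for the block. Use superscripts $\pm$ for the two values of $\sigma$.

After $i$ rounds of the block, the two reward histories differ in at most $i$ entries, so $|u^+-u^-|\le\epsilon i$. We claim that also $Z^+-Z^-\ge2i/3$. This holds at $i=0$. If it holds at $i$, then
$$g^+-g^-\ge\frac{2i}{3R}-\epsilon i\ge\frac i{3R}\ge0.$$
Monotonicity of the sign function gives $d^+-d^-\ge2/3$, which proves the claim at $i+1$.

Summing the displayed inequality over the block gives
$$\sum_t(|g_t^+|+|g_t^-|)\ge\frac{m(m-1)}{6R}$$
for every action sequence. By Lemma 7, the two laws of that sequence overlap in mass at least $\frac12$. Averaging over $\sigma$, we get $\mathbb E\sum_t|g_t|\ge m(m-1)/(24R)$. The block's conditional contribution to the last term of (19) is therefore at least
$$\frac{m(m-1)}{72R}+\frac m{18R}\ge\frac{m^2}{72R}.$$

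**Step 3: Summing the blocks.** Let $\psi$ be the probability that some block is inactive. The expected number of active blocks is at least $(1-\psi)n$, and $nm\ge T/2$. By (19),
$$2\,\mathrm{Reg}\ge\psi\frac{3R}8+(1-\psi)\frac{Tm}{144R}\ge\frac R{192}.$$
This is the claimed bound. ∎
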